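# The Maximal Q-Order with One Gradient Matrix per Iterate: Many Active Constraints and at Most Five Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how fast a method for inequality constrained optimization can converge if it evaluates the functions and their gradients only at its iterates. Let a regular solution have $m\ge2$ active constraints and $p=n-m\ge1$ degrees of freedom, and let $\tau_p>1$ solve $t^{p+2}=t^{p+1}+2$. Three results are proved for fixed $p$. The first is that any deterministic or randomized method has Q-order at most $\tau_p+O(\tau_p^{-m})$ on almost every small Gaussian perturbation of an analytic problem. The second is that, for $p\le5$, $C^4$ data and a known active set, a local algorithm attains the Q-order $\tau_p$. Hence, as $m\to\infty$, the best Q-order tends to $1.696$, $1.544$, $1.451$, $1.388$, $1.342$ (rounded) for $p=1,\dots,5$. The third is the bound $\tau_{p-1}+O(\tau_{p-1}^{-m})$ on the R-order for the same perturbed problems, which is not claimed to be sharp.

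## 1. Introduction

In many applications, the cost of an optimization method lies mainly in evaluating the functions and their gradients. We consider the problem

$$\min\ f(x)\quad\text{s.t.}\quad c_j(x)\le0,\quad j=1,\dots,m,\qquad x\in\mathbb R^n.\tag{1}$$

In 2013, Wang, Hua and Tang [1] combined generalized gradient projection with the filter of Fletcher and Leyffer [2]. Their algorithm computes the gradient matrix once per iterate, and their Theorem 10 asserts superlinear convergence with unit steps. We ask how far this rate can be improved without further evaluations.

For one scalar equation, such questions were answered by Brent, Winograd and Wolfe [3]. Woźniakowski [4] treated stationary iterations for operator equations. For minimization in one variable, Hermite interpolation gives orders from $2$ up to nearly $1+\sqrt2$ [5]. The secant method in $p$ variables, with points in general position, has as its order the root of $t^{p+1}=t^p+1$ [6]. For constrained problems, one-step or two-step superlinear convergence is known for several quasi-Newton methods [7, 8]. The recent negative results [9, 10] concern the BFGS method. None of these works determines the best order for (1) over all methods.

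In this paper, we show that the relevant number is the root $\tau_p>1$ of

$$t^{p+1}(t-1)=2,\tag{2}$$

where $p$ is the number of degrees of freedom at the solution. Up to a term exponentially small in the number of active constraints, $\tau_p$ bounds the Q-order that any method can guarantee on analytic problems. For $p\le5$ it is attained. In particular, the bound applies to the algorithm of [1] whenever it ultimately takes unit steps, however its matrices $H_k$ are formed from the evaluated data.

The reason for (2) is as follows. An iterate misses the constraint surface by an amount that the method cannot predict, so the secants through recent iterates are tilted against the surface. At the best rate, the errors $\varepsilon_k$ give a tilt of about $\varepsilon_{k-p-1}$. The reduced Hessian is uncertain by the square of the tilt, so $\varepsilon_{k+1}\approx\varepsilon_k\varepsilon_{k-p-1}^2$.

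Section 2 gives the definitions and the algorithm, and Section 3 its rate. Section 4 proves the lower bound on the error. The last section lists numerical values of the orders.

## 2. Preliminaries and an Interpolation Algorithm

Our results are local. The active set can be identified near a regular solution [11], so we assume that it is known and drop the other constraints. Let $A(x)=(\nabla c_1(x),\dots,\nabla c_m(x))$ and $p=n-m\ge1$. We call $x^*$ *regular* if the following conditions hold.

(A1) $c(x^*)=0$, the matrix $A_*=A(x^*)$ has rank $m$, and $\nabla f(x^*)+A_*\lambda^*=0$ with $\lambda^*>0$.

(A2) $W=\nabla^2_{xx}(f+\lambda^{*T}c)(x^*)$ is positive definite on $T=\ker A_*^T$.

**Definition 1.** A *method* chooses each $x_{k+1}$ as a measurable function of an independent random seed and of the values and gradients of $f,c_1,\dots,c_m$ at $x_0,\dots,x_k$. Memory and exact arithmetic are unlimited. Every point of evaluation counts as an iterate.

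**Definition 2.** Let $\varepsilon_k=\|x_k-x^*\|\to0$. The *Q-order* is $\liminf \log\varepsilon_{k+1}/\log\varepsilon_k$, and the *R-order* is $\liminf|\log\varepsilon_k|^{1/k}$.

Like safeguarded secant methods, our algorithm keeps its points in general position by prescribed displacements.

**Lemma 3.** *There are unit vectors $b_k\in\mathbb R^p$, with period $2p$, of which any $p$ consecutive ones are linearly independent. For $p=4,5$ they can be chosen so that, for each $k$, zero is the only symmetric trilinear form $S$ with*

$$S(b_{k-i},b_{k-i},b_{k-l})=0\ \ (1\le l<i<p),\qquad S(b_{k-i},b_{k-i},\cdot)=0\ \ (p\le i\le2p).\tag{3}$$

*Proof.* Each requirement says that a matrix depending polynomially on the vectors has full column rank. Hence generic vectors work once (3) is shown to force $S=0$ in one example.

For $i\ge p$ take the coordinate vectors $e_1,\dots,e_p$ and $e=(1,\dots,1)^T$. The coordinate vectors force the cubic form of $S$ to be $\sum_{a<b<d}s_{abd}x_ax_bx_d$. For $p=4$, the condition at $e$ says that any three of the four coefficients sum to zero, so all vanish.

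For $p=5$, take $e_5$, $e_1+e_3$, $e_3+e_4$, $e_1+e_2$ for $i=1,2,3,4$. These give $s_{135}=s_{345}=s_{134}=s_{125}=s_{123}=s_{124}=0$. The condition at $e$ then gives $s_{145}=0$, and says that any two of $s_{234},s_{235},s_{245}$ sum to zero. □

Let $\sigma=\tau_p$ if $p\le5$. If $p\ge6$, let $\sigma>1$ solve $t^p=t^{p-1}+1$; then $\sigma^2<2$, so $\sigma<\tau_p$. As in [1], with the identity metric, put $A_k=A(x_k)$, $B_k=(A_k^TA_k)^{-1}A_k^T$ and $P_k=I-A_kB_k$.

*Algorithm*

(S0) Evaluate at $x_0$. Set $\kappa=2\sigma^{2p+1}+5$ and $\rho=(\|c(x_0)\|+\|P_0\nabla f(x_0)\|)^{1/\kappa}$, and stop if $\rho=0$. Define $r_k=\rho^{\sigma^k+2}$ and $v_k=r_kr_{k-1}/\rho$. Let $Z_0$ be an orthonormal basis of $\ker A_0^T$. Set $k=0$.

(S1) If $k\le2p$, set $\hat x=x_0$ and go to S4.

(S2) Let $h_i=\|x_{k-i}-x_k\|$. For each $\varphi\in\{f,c_1,\dots,c_m\}$, consider the cubic polynomials $q$ with the value and gradient of $\varphi$ at $x_k$. Let $q_\varphi$ be the one that minimizes, in Euclidean norms,

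$$\|\nabla^2q(x_k)\|^2+\|\nabla^3q\|^2+\sum_{i=1}^{2p}\left(\frac{|(q-\varphi)(x_{k-i})|^2}{h_i^8}+\frac{\|\nabla(q-\varphi)(x_{k-i})\|^2}{h_i^6}\right).\tag{4}$$

(S3) Starting from $(x_k,-B_k\nabla f(x_k))$, apply two Newton steps to the KKT equations of $\min\{q_f:q_{c_j}=0,\ j\le m\}$. Let $\hat x$ be the primal result.

(S4) Set $x_{k+1}=\hat x+r_{k+1}P_kZ_0b_{k+1}+v_{k+1}B_k^Te$ and evaluate there. Increase $k$ and return to S1.

## 3. The Rate of Convergence of the Algorithm

In this section we assume (A1), (A2) and the following condition.

(A3) $f$ and $c$ are $C^4$ near $x^*$.

Constants do not depend on $k$ or $\rho$, and $o(1)$ is uniform in $k$ as $\rho\to0$. Let $P_*$ be the orthogonal projection onto $T$. We shall prove by induction that, for $i\ge1$,

$$\|x_i-x^*-r_iP_*Z_0b_i\|\le\sqrt\rho\,r_i,\qquad\|A_*^T(x_i-x^*)-v_ie\|\le\sqrt\rho\,v_i.\tag{5}$$

**Lemma 4.** *Let $x_0$ be close enough to $x^*$, let $k>2p$, and let (5) hold for $1\le i\le k$. Put $\omega=\rho^2r_{k+1}/r_k$ and $d=q_\varphi-\varphi$. Then $q_\varphi$ has bounded coefficients, the restriction of $\nabla^2d(x_k)$ to $T\times T$ is $O(\omega)$, and*

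$$d(x^*)=O(r_k^2\omega),\qquad P_*\nabla d(x^*)=O(r_k\omega),\qquad\nabla d(x^*)=O(r_k).\tag{6}$$

*Proof.* The cubic Taylor polynomial of $\varphi$ at $x_k$ gives (4) a bounded value, and hence so does $q_\varphi$. Write their difference at $x_k+s$ as $\frac12E(s,s)+\frac16S(s,s,s)$. Then $E$ and $S$ are bounded, and with $u_i=(x_{k-i}-x_k)/h_i$,

$$E(u_i,u_i)+\tfrac13h_iS(u_i,u_i,u_i)=O(h_i^2),\qquad E(u_i,\cdot)+\tfrac12h_iS(u_i,u_i,\cdot)=O(h_i^2).\tag{7}$$

As in cubic interpolation on a line, this gives $E(u_i,u_i)=O(h_i^2)$ and $E(u_i,\cdot)=O(h_i)$.

By (5), we have $h_i=r_{k-i}(1+o(1))$, $u_i=P_*Z_0b_{k-i}+o(1)$ and $\operatorname{dist}(u_i,T)=O(r_{k-i-1}/\rho)$. Put $\theta=r_{k-p-1}/\rho$. Every unit vector of $T$ is within $O(\theta)$ of a bounded combination of $u_1,\dots,u_p$. So for unit $w,w'\in T$,

$$E(w,\cdot)=O(\theta),\qquad E(w,w')=O\Big(\theta^2+\max_{i<l\le p}|E(u_i,u_l)|\Big)=O(\theta^2+r_{k-p+1}).\tag{8}$$

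Since $\sigma\le\tau_p<2$, we have $\theta^2\le\omega$ and $r_k\le\omega$. Also $r_{k-p+1}\le\omega$ whenever $\sigma^{p-1}(\sigma-1)\le1$. This holds for $p\ge6$, and it holds for $p\le3$ because $\tau_3^2>2$.

For $p=4,5$ we sharpen (8). Put $\chi=\rho^{\sigma^{k-2p-1}}$. Then $r_{k-p+1}/r_{k-p}=\chi^2$, $\theta\le\rho\chi$, and $\operatorname{dist}(u_i,T)=O(\rho\chi)$ for $i\le2p$. For $l\le i\le p$, (7) gives $S(u_i,u_i,u_l)=O(h_i+\chi^2)=O(\chi)$. For $p<i\le2p$ we have $h_i\ge\rho\theta/2$, so for unit $w\in T$,

$$S(u_i,u_i,w)=O\big(h_i+(r_{k-p+1}+\theta\rho\chi)/h_i\big)=O(\chi).$$

The full rank in Lemma 3 is stable under small changes of the vectors, so $S=O(\chi)$ on $T^3$. Now (7) gives $E(u_i,u_l)=O(r_{k-p+1}\chi)$ for $i<l\le p$. This is $O(\omega)$, because $\tau_p^2+\tau_p^{-p}>2$ for $p=4,5$; the two values exceed $2.19$ and $2.03$.

Thus $E=O(\omega)$ on $T\times T$ for every $p$. Finally, $x^*-x_k$ has length $O(r_k)$ and distance $O(r_k\theta)$ from $T$. Taylor's formula and (8) give (6). □

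**Theorem 5.** *Suppose that (A1)–(A3) hold and that $x_0\ne x^*$ is close enough to $x^*$. Then the algorithm converges to $x^*$ with Q-order $\sigma$. Moreover, the violation $h(x)=\max\{0,c_1(x),\dots,c_m(x)\}$ satisfies $h(x_{k+1})\le h(x_k)/2$ for $k\ge1$.*

*Proof.* By (A1) and (A2), the residual in S0 is comparable to $\|x_0-x^*\|$. So $\rho$ is small and $\|x_0-x^*\|=O(\rho v_{2p+1})$. We claim that, if (5) holds up to $k$, then

$$\hat x-x^*=O(\rho r_{k+1}),\qquad A_*^T(\hat x-x^*)=O(\rho v_{k+1}).\tag{9}$$

This is clear for $k\le2p$. For $k>2p$, Lemma 4 shows that the KKT matrix of the model is uniformly invertible near $(x^*,\lambda^*)$. Choose $\lambda'=\lambda^*+O(r_k)$ so that the gradient of the model Lagrangian at $(x^*,\lambda')$ lies in $T$. By (6), the model KKT residual there is $O(r_k\omega)$.

So the model has a KKT pair within $O(r_k\omega)$ of $(x^*,\lambda')$; call its primal part $\tilde x$. Expanding $q_{c_j}(\tilde x)=0$ at $x^*$ and using (6) gives $A_*^T(\tilde x-x^*)=O(r_k^2\omega)$. The two Newton steps give $\hat x-\tilde x=O(r_k^4)$. This proves (9).

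We have $P_k=P_*+O(r_k)$, $A_*^TB_k^T=I+O(r_k)$, $r_kr_{k+1}=\rho v_{k+1}$ and $v_{k+1}\le\rho r_{k+1}$. Hence S4 and (9) give (5) for $i=k+1$, with $O(\rho)$ in place of $\sqrt\rho$. This closes the induction. Therefore $\varepsilon_k=r_k(1+o(1))$ and $c(x_k)=v_k(e+o(1))$, and both statements follow. □

In particular, each iterate is acceptable to a filter formed from the preceding points among $x_1,x_2,\dots$, in the sense of [1] with $\eta\le1/2$.

## 4. A Lower Bound for All Methods

We consider problems given on the cube $Q=(-1,1)^n$ and write $F=(f,c_1,\dots,c_m)$. Let $\|F\|_1$ be the sum of the absolute values of all its Taylor coefficients at $0$.

(A4) $m\ge2$, $\|F^0\|_1<\infty$, and the origin satisfies (A1) and (A2) for $F^0$.

An analytic problem can be brought to this form near a regular solution by translation and scaling.

Put $w_\alpha=2^{|\alpha|}\prod_i(1+\alpha_i)$. Let $\mathcal H$ be the Hilbert space with orthonormal basis $x^\alpha/w_\alpha$. Derivatives of any fixed order of its unit vectors are uniformly bounded on $Q$. The Cauchy–Schwarz inequality gives $\|\ell_1\ell_2\|\le C\|\ell_1\|\|\ell_2\|$, because $\sum_{\beta\le\alpha}w_\alpha^2/(w_\beta w_{\alpha-\beta})^2$ is bounded in $\alpha$.

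Let $F=F^0+\xi$, where the components of $\xi$ are independent series $\sum\xi_\alpha x^\alpha/w_\alpha$ with independent standard normal coefficients. By the implicit function theorem, there is $\rho_0>0$ such that $x^*$, $\lambda^*$ and a basis $Z$ of $T$ with $Z^TWZ=I$ are bounded holomorphic functions of $F$ on the complex ball $\|F-F^0\|_1<2\rho_0$. We take $\rho_0$ so small that $\|x^*\|\le1/2$ there and (A1), (A2) hold for real $F$. The event $\mathcal B=\{\|\xi\|_1<\rho_0\}$ has positive probability.

Fix a method. We may assume that its points are distinct: repetitions carry no information, and a sequence of Q-order above one has only finitely many. Let $\mathcal H_k\subset\mathcal H^{m+1}$ consist of the tuples that vanish with their gradients at $x_0,\dots,x_k$, with no conditions for $k=-1$.

We use the standard conditioning of Gaussian measures on adaptive linear information [12]. Given the seed and the data at $x_0,\dots,x_k$, we have $\xi=\xi^{\rm obs}+\xi^{\rm hid}$, where $\xi^{\rm obs}$ is known and $\xi^{\rm hid}$ is the standard Gaussian series of $\mathcal H_k$.

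**Lemma 6.** *Let $\phi_k$ be uniformly bounded holomorphic maps from the complex ball into Hilbert spaces, real for real $F$ and determined measurably by $x_0,\dots,x_{k+1}$. Almost surely on $\mathcal B$, there is $C$ such that*

$$\|D\phi_k(F)G\|\le C\big((k+2)j\big)^6\big(\|\phi_k(F)\|+\exp(-j)\big)\|G\|\tag{10}$$

*for all integers $k\ge-1$, $j\ge1$ and all $G\in\mathcal H_k$.*

*Proof.* For a scalar polynomial $q$ of degree $d$, the set $\{|q'|>M|q|\}$ lies within $d/M$ of the roots. Its real part therefore has measure at most $2d^2/M$. For a vector polynomial, pair it with a standard Gaussian vector. At each point where $\|q'\|>M\|q\|$, the paired polynomial satisfies the scalar inequality with $M/4$, with probability above $1/2$. So the measure in the vector case is at most $16d^2/M$.

Put $L=(k+2)j$ and condition on the data. We use the rotation argument of Maurey and Pisier [13]. Let $\xi'$ be an independent copy of $\xi^{\rm hid}$, and put

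$$F_s=F^0+\xi^{\rm obs}+\xi^{\rm hid}\cos s+\xi'\sin s.$$

Let $\Gamma_s$ be the event that $\|F_s-F^0\|_1<\rho_0$ and $\|\frac d{ds}\phi_k(F_s)\|>L^6(\|\phi_k(F_s)\|+\exp(-j))$. Its probability does not depend on $s$.

Except with probability $O(L^{-2})$, both $\|\xi^{\rm hid}\|_1$ and $\|\xi'\|_1$ are at most $L^2$. In that case, split $[0,1]$ into $O(L^2)$ intervals whose length is a small multiple of $L^{-2}$. Consider an interval on which some $\Gamma_s$ occurs. By Cauchy's estimates, a Taylor polynomial $q$ of degree $O(L)$ approximates $\phi_k(F_s)$ and its derivative there within $\exp(-j)/2$. Then $\Gamma_s$ implies $\|q'\|>L^6\|q\|$. Integrating over $s$ gives $\Pr(\Gamma_0)=O(L^{-2})$.

Given $F$, with probability above $1/2$ the norm of $D\phi_k(F)\xi'$ is at least a quarter of the operator norm of $D\phi_k(F)$ on $\mathcal H_k$. So, on $\mathcal B$, (10) with $C=4$ fails with probability $O(L^{-2})$. By the Borel–Cantelli lemma it fails for finitely many pairs $(k,j)$, and these are absorbed in $C$. □

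We apply Lemma 6 to finitely many families $\phi_k$, and fix a realization in $\mathcal B$ for which it holds for all of them. From now on, $C$ may depend on this realization but not on $k$.

Let $N_k$ be the ideal of functions in $\mathcal H$ that vanish at $x_0,\dots,x_k$. A product of two of its elements vanishes there with its gradient, so it may be used in (10). Write $N=N_k$, and let a prime denote the corresponding object at step $k+1$. Define $z\in N$ and $R:\mathbb R^p\to N$ by

$$\langle z,\ell\rangle=\ell(x^*),\qquad\langle Rt,\ell\rangle=t^TZ^T\nabla\ell(x^*)\qquad(\ell\in N).$$

Put $[\ell]=(\ell(x^*),Z^T\nabla\ell(x^*))$, $\delta=\delta_k=\|z\|$ and $\hat z=\hat z_k=z/\delta$. With suprema over unit vectors, define the volumes

$$U_j=\sup\|Rt_1\wedge\dots\wedge Rt_j\|,\qquad V_j=\sup\|z\wedge Rt_1\wedge\dots\wedge Rt_{j-1}\|,$$

and set $U_0=1$, $V_0=0$. Thus $V_1=\delta$.

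**Lemma 7.** *No iterate equals $x^*$, and the following hold.*

*(a) $\varepsilon_{k+1}\delta/C\le\delta'\le\min\{\delta,C\varepsilon_{k+1}\}$.*

*(b) $\delta V_j/C\le V_{j+1}\le CV_j$ and $V_{j+1}U_{j-1}\le V_jU_j$ for $1\le j\le p$.*

*(c) $\log(1/\delta_k)=O(4^k)$.*

*Proof.* We have $\delta_{-1}>0$; suppose that $\delta>0$. For the first inequality in (a), multiply $\hat z$ by an affine function of unit slope that vanishes at $x_{k+1}$ and equals $\varepsilon_{k+1}$ at $x^*$. The second is immediate.

For (b), $U_j$ is the product of the $j$ largest singular values of $R$. Similarly, $V_{j+1}=\delta s_1\cdots s_j$, where the $s_i$ are the singular values of $R$ followed by the projection onto $z^\perp$. These do not exceed the singular values of $R$. The functions $\hat z(x)\,w^T(x-x^*)$ show that $s_p\ge\delta/C$.

Perturbing $c_1$ by $\hat z^2$ moves $x^*$ with speed at least $\delta^2/C$. Apply (10) to $\phi_k=x^*-x_{k+1}$. Letting $j\to\infty$ shows that $\varepsilon_{k+1}>0$. Taking $j$ near $|\log\varepsilon_{k+1}|$ gives $\delta^2\le C(k+2)^6\varepsilon_{k+1}^{2/3}$. By (a), $\delta'\ge\delta^4/(C(k+2)^9)$, which proves (c). □

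We now take $j=5^k$ in (10). For large $k$, the term $\exp(-j)$ is then smaller than each of $V_1'^2,\dots,V_{p+1}'^2$. We write $X\preceq Y$ if

$$X\le C^k\,\delta_{k-m+2}^{-\gamma}\,Y\quad\text{for all large }k,$$

where $\gamma$ depends only on $p$.

**Lemma 8.** *If $g$ is a product of two unit vectors of $N$, there is $\tilde g\in N'$ with $[\tilde g]=[g]$ and $\|\tilde g\|\preceq1$.*

*Proof.* Since $\dim T^\perp=m$, some unit $w\perp T$ is orthogonal to $x_i-x^*$ for $k-m+3\le i\le k+1$. Put $\zeta=\delta_{k-m+2}$ and $\psi(x)=\hat z_{k-m+2}(x)\,w^T(x-x^*)$. Then $\psi\in N'$, $\|\psi\|\le C$, $[\psi]=0$ and $\nabla\psi(x^*)=\zeta w$.

Let $b=A_*^Tw$ and $g_*=g(x^*)$. Perturb $c$ by $-bg$ and $f$ by $(\lambda^{*T}b)g$, and denote derivatives along this perturbation by dots. Differentiating the KKT equations and $A^TZ=0$ gives

$$W\dot x+A_*\dot\lambda=0,\qquad A_*^T\dot x=bg_*,\qquad A_*^T\dot Z=b\,\nabla g(x^*)^TZ+O(|g_*|).$$

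In particular $\dot x=O(|g_*|)$. Since $w$ lies in the range of $A_*$, the derivative of $[\psi]$, with the function $\psi$ held fixed, is

$$u=\big(\zeta g_*,\ \zeta Z^T\nabla g(x^*)+g_*v\big)\quad\text{for some }\|v\|\le C.$$

Apply (10) to the multilinear form $\det([\ell_0],\dots,[\ell_p])$ on $N'$, whose Hilbert–Schmidt norm is at most $CV'_{p+1}$. As $[\psi]=0$, we get

$$|\det(u,[\ell_1],\dots,[\ell_p])|\le C^kV'_{p+1}$$

for all unit $\ell_i\in N'$. On an orthonormal basis of the span of $z'$ and the range of $R'$, the form equals $\pm V'_{p+1}$. By Cramer's rule, $u=[\ell]$ for some $\ell\in N'$ with $\|\ell\|\le C^k$. Let $\tilde g=q\ell$, where $q$ is affine with $[q]=(1/\zeta,-v/\zeta^2)$ and $\|q\|\le C\zeta^{-2}$. □

For $p\ge2$, the uncertainty in $x^*$ differs greatly between directions, and a method may try to exploit this. The next lemma limits what it can gain.

Put $\Pi=ZZ^T$ and $K(\ell,\tilde\ell)=\nabla\ell(x^*)^T\Pi\nabla\tilde\ell(x^*)$. For lists $\mathcal I=(\ell_0,\dots,\ell_i)$ and $\mathcal J=(\tilde\ell_1,\dots,\tilde\ell_i)$, let $\Delta(\mathcal I;\mathcal J)$ be the determinant with rows

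$$\big(\ell_a(x^*),\,K(\ell_a,\tilde\ell_1),\dots,K(\ell_a,\tilde\ell_i)\big),\qquad0\le a\le i.$$

Let $\Psi_i$ be the supremum of $|\Delta|$ over unit vectors of $N$, and let $\Omega_i=\Psi_i+V_i^2$. Then $\Omega_0=\delta$ and $\Omega_{p+1}=V_{p+1}^2$.

**Lemma 9.** *For $0\le i\le p$, we have $\Omega_{i+1}\preceq\Omega_i'$.*

*Proof. Step 1.* Take $\tilde g$ from Lemma 8 for $g=\hat z^2$, so that $[\tilde g]=(\delta^2,O(\delta))$. Let $\mathcal J$ consist of the $i$ leading left singular vectors of $R'$, and let $\mathcal I=(\tilde g,\mathcal J)$. Expansion along the first row gives

$$\Delta(\mathcal I;\mathcal J)=\delta^2U_i'^2+O(\delta U_i'V_i').$$

The left side is at most $\|\tilde g\|\Psi_i'$. The arithmetic–geometric mean inequality therefore yields

$$\delta^2U_i'^2+\delta U_i'V_i'\preceq\Omega_i'.\tag{11}$$

Write $N=N'\oplus\mathbb Ry$ orthogonally, with $\|y\|=1$. Splitting each factor of the wedge product accordingly gives $V_{i+1}\le C(\delta U_i'+V_i')$. Hence $V_{i+1}^2\preceq\Omega_i'$.

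*Step 2.* Perturb $f$ by $g=\alpha\beta$, where $\alpha,\beta$ are unit vectors of $N$. Then $\dot x=-\Pi\nabla g(x^*)$, and $\dot x$, $\dot\lambda$, $\dot A$ are $O(\delta)$. Also,

$$\dot W=\nabla\alpha\nabla\beta^T+\nabla\beta\nabla\alpha^T+O(\delta).$$

Since $\Pi$ is the leading block of the inverse KKT matrix, $\dot\Pi=-\Pi\dot W\Pi+\Pi\,O(\delta)+O(\delta)\,\Pi$. So for $\ell,\tilde\ell\in N'$, the derivatives of $\ell(x^*)$ and $K(\ell,\tilde\ell)$ are

$$-K(\ell,\alpha)\beta(x^*)-K(\ell,\beta)\alpha(x^*)$$

and

$$-K(\ell,\alpha)K(\beta,\tilde\ell)-K(\ell,\beta)K(\alpha,\tilde\ell)+\langle\ell,(XR'^T+R'X^T)\tilde\ell\rangle,$$

where $\|X\|\le C\delta$.

The terms with $X$ act as a variation of $R'$. On $N'$, the form $\Delta$ is given by the operator $(z'\wedge\bigwedge^iR')(\bigwedge^iR')^T$. For $i\ge1$, these terms therefore contribute at most $C\delta(V_i'U_i'+V'_{i+1}U'_{i-1})$ to $\dot\Delta$. By Lemma 7(b), this is $O(\delta V_i'U_i')$. For $i=0$ they are absent.

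The other terms are two rank-one changes of the matrix. The formula for a bordered determinant gives, for lists $\mathcal I,\mathcal J$ of unit vectors of $N'$,

$$\dot\Delta(\mathcal I;\mathcal J)=\Delta(\mathcal I,\alpha;\mathcal J,\beta)+\Delta(\mathcal I,\beta;\mathcal J,\alpha)-2K(\alpha,\beta)\Delta(\mathcal I;\mathcal J)+O(\delta U_i'V_i').$$

The form $\Delta$ on $N'$ factors through a space of dimension $p+1$, so its Hilbert–Schmidt norm is at most $C\Psi_i'$. Applying (10) to it and using (11), we obtain

$$|\Delta(\mathcal I,\alpha;\mathcal J,\beta)+\Delta(\mathcal I,\beta;\mathcal J,\alpha)|\preceq\Omega_i'.\tag{12}$$

*Step 3.* To bound $\Psi_{i+1}$, it suffices by multilinearity to consider lists whose members lie in $N'$ or equal $y$, with $y$ at most once in each list.

- If $y$ is not in the row list, expand along a $K$-column, choosing that of $y$ if it is present. This gives the bound $C\Psi_i'$.
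- If $y$ is in both lists, use (12) with $\alpha=\beta=y$.
- If $y$ is only in the row list, use (12) with $\alpha=y$ and $\beta\in N'$. Its second term is covered by the first case. □

**Lemma 10.** *The following hold.*

*(a) $V_p'\ge\varepsilon_{k+1}V_p/C$.*

*(b) $\delta'V_{p+1}\preceq V'_{p+1}$.*

*(c) If $\varepsilon_{k+1}=o(\min\{\varepsilon_k,\delta_{k-1}\})$, then $\delta V_{p+1}\preceq V'_{p+1}$.*

*Proof.* Choose the sign of $y$ so that $\mu=y(x_{k+1})>0$. Then $\ell(x_{k+1})=\mu\langle y,\ell\rangle$ on $N$. Write

$$y=\beta z+Rt+\eta,\qquad\nu=\|\eta\|,\tag{13}$$

where now $\beta\in\mathbb R$, and $\eta$ is orthogonal to $z$ and to the range of $R$. The norm of a wedge product after projection onto $N'$ equals the norm of its wedge with $y$. Hence

$$V'_{p+1}=\nu V_{p+1},\qquad V_p'\ge\max\{\nu V_p,\ \|t\|V_{p+1}\}.\tag{14}$$

Pair (13) with the functions $\ell(x)\,w^T(x-x^*)$, for $\ell=y$ and for $\ell=\hat z'$. This gives

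$$\|x_{k+1}-x^*-y(x^*)Zt\|\le C\nu,\qquad\delta'\|t\|\le C\nu.\tag{15}$$

So $\varepsilon_{k+1}\le C(\delta\|t\|+\nu)$. Part (a) follows from (14) and Lemma 7(b).

Put $u=\beta z+2Rt$. Let $g=\ell_1\ell_2$ with unit $\ell_1,\ell_2\in N$. Pairing (13) with the function $\tilde g$ of Lemma 8 gives

$$|\langle\beta z+Rt,g\rangle|=\tfrac12\big|\langle z,\ell_1\rangle\langle u,\ell_2\rangle+\langle u,\ell_1\rangle\langle z,\ell_2\rangle\big|\preceq\nu.$$

First take $\ell_1,\ell_2$ parallel to $z,u$. Then take $\ell_1=\ell_2=y$, and note that $\langle y,y^2\rangle=\mu$. We obtain

$$\delta\|u\|\preceq\nu,\qquad\mu\preceq\nu.\tag{16}$$

Since $y=u-Rt+\eta$, we have $1\le\|u\|+C\|t\|+\nu$. Multiplying by $\delta'$ and using (15) and (16) gives $\delta'\preceq\nu$, which is (b).

For (c) we need $\delta\preceq\nu$. By (16), this holds unless

$$\|u\|+\nu\le\tfrac14,\qquad\mu\le\delta/2,\qquad\nu\le\delta.$$

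Assume these three inequalities. From $\mu\ge\hat z(x_{k+1})\ge\delta-C\varepsilon_{k+1}$ we get $\delta\le C\varepsilon_{k+1}$. From $\|y-\beta z/2\|\le1/4$ we get $|\beta|\le5/(2\delta)$ and $|y(x^*)|\ge3\delta/5$. Then (15) gives $\|t\|\le C\varepsilon_{k+1}/\delta$.

Now consider

$$\ell(x)=\hat z_{k-1}(x)\,(x_k-x^*)^T(x_k-x)/\varepsilon_k\in N,\qquad\ell_*=\ell(x^*)=\delta_{k-1}\varepsilon_k.$$

We have $\|\ell\|\le C$ and $\nu\delta\le\delta^2\le C\ell_*$. For large $k$, the hypothesis gives $\ell(x_{k+1})\ge\ell_*/2$ and $\|\nabla\ell(x^*)\|\varepsilon_{k+1}\le\ell_*$. Therefore

$$\ell_*/2\le\mu\langle y,\ell\rangle\le C\mu\big(|\beta|\ell_*+\|\nabla\ell(x^*)\|\|t\|+\nu\big)\le C\mu\ell_*/\delta.$$

So $\delta\le C\mu\preceq\nu$. □

**Theorem 11.** *Suppose that (A4) holds. There is $C_p$, depending only on $p$, such that for every method, almost surely on $\mathcal B$, no iterate equals $x^*$, and if $x_k\to x^*$ then*

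*(i) the Q-order is at most $\tau_p+C_p\tau_p^{-m}$;*

*(ii) the R-order is at most $\tau_{p-1}+C_p\tau_{p-1}^{-m}$, where $\tau_0=2$.*

*Proof.* Put $a_k=-\log\varepsilon_k$, $s_k=a_0+\dots+a_k$ and $D_k=-\log\delta_k$. Let $\Sigma_k$ be the value of $-\log V_{p+1}$ at step $k$. Lemma 7 gives

$$a_k-C\le D_k\le\min\{s_k+O(k),\ \Sigma_k+C\}.$$

Iterate Lemma 9, starting either from $\Omega_{p+1}=V_{p+1}^2$, or from $\Omega_p\ge V_p^2$ together with Lemma 10(a). This gives

$$D_k\le2\min\{\Sigma_{k-p-1},\ s_{k-p}\}+\gamma D_{k-m+1}+O(k).\tag{17}$$

Enlarge $\gamma$, still depending only on $p$, so that it also serves in the two recurrences below. Suppose that the Q-order exceeds some $\sigma>\tau_p+\gamma\tau_p^{2-m}$. By (2),

$$2\sigma^{-p-1}+\gamma\sigma^{2-m}<\sigma-1.\tag{18}$$

For large $k$ we have $a_{k+1}\ge\sigma a_k$, so $s_{k-i}\le\sigma^{-i}a_{k+1}/(\sigma-1)+O(1)$ for fixed $i\ge0$. By (17),

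$$D_{k-1}\le\frac{2\sigma^{-p-1}+\gamma\sigma^{-m}}{\sigma-1}\,a_{k+1}+O(k).$$

The fraction is below one, and $a_k$ grows exponentially. So the hypothesis of Lemma 10(c) holds. That lemma and (17) give

$$\Sigma_{k+1}\le\Sigma_k+2\Sigma_{k-p-1}+\gamma\Sigma_{k-m+2}+O(k).$$

Inequality (18) also holds for some $\sigma_1\in(1,\sigma)$, and induction gives $\Sigma_k=O(\sigma_1^k)$. Then $a_k=O(\sigma_1^k)$, which contradicts $a_{k+1}\ge\sigma a_k$. This proves (i).

Without any assumption on the Q-order, Lemma 10(b) and (17) give

$$\Sigma_{k+1}\le\Sigma_k+2\Sigma_{k-p}+\gamma\Sigma_{k-m+2}+O(k).$$

The same induction proves (ii). □

Let $\tau^*(m,p)$ be the supremum of the Q-orders that a single method guarantees, almost surely, on every analytic problem on $Q$ and from every start close enough to a regular solution.

**Corollary 12.** *For $1\le p\le5$ and $m\ge2$,*

$$\tau_p\le\tau^*(m,p)\le\tau_p+C_p\tau_p^{-m}.$$

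*Proof.* The first inequality is Theorem 5. For the second, apply Theorem 11 to a countable dense set of starting points. □

## 5. Numerical Values

The table lists the rounded roots; no computational experiments are reported.

| $p$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| Classical secant order | 1.618 | 1.466 | 1.380 | 1.325 | 1.285 | 1.255 |
| Q-order in Theorem 5 | 1.696 | 1.544 | 1.451 | 1.388 | 1.342 | 1.285 |
| Bound in Theorem 11(i), $m\to\infty$ | 1.696 | 1.544 | 1.451 | 1.388 | 1.342 | 1.307 |

*Example 13.* Let $F^0$ be the problem

$$\min\ \|x\|^2-\sum_{j=1}^mx_j\quad\text{s.t.}\quad x_j+\|x\|^2\le0,\quad j=1,\dots,m.$$

For $n>m\ge2$ it satisfies (A4), with $\lambda^*=e$. With positive probability, $\mathcal B$ occurs and all the perturbed functions are strongly convex on $Q$. So convexity does not remove the bounds of Theorem 11.

The exact Q-order for $p\ge6$ or for a fixed finite $m$ is not determined here. Nor do we decide whether an irregular sequence of evaluation points can have an R-order above $\tau_p$ in the limit $m\to\infty$.
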